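# Non-Uniform Termination of the Semi-Oblivious Chase: A Short Proof for Guarded TGDs

Claude

*Autonomous unpublished manuscript*

## Abstract

The chase completes a database so that it satisfies a set of tuple-generating dependencies (TGDs), but it may run forever. For the semi-oblivious chase and for simple linear, linear and guarded TGDs, Calautti, Gottlob and Pieris showed that three conditions coincide: the chase of the given database is finite, its size obeys an explicit bound that is linear in the database, and an associated set of simple linear TGDs is weakly-acyclic relative to the data. Their proof compares the chase with the chases of two transformed inputs. We give a shorter, self-contained proof that needs no such comparison. It relabels the atoms of the original chase and shows that the greatest depth of a term at each position is the least solution of the inequalities expressed by the dependency graph. We obtain the same characterizations for all three classes, with the exponent in the size bound halved.

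## 1 Introduction

A rule-based ontology describes facts that follow from a database without being stored in it. When the rules are *tuple-generating dependencies* (TGDs), these facts can be made explicit by the *chase*, which applies the rules repeatedly and invents null values for their existential variables. Queries can then be evaluated on the result. This approach is useful only if the result is finite, and practical only if it is not too large.

One may ask whether the chase terminates on all databases (*uniform* termination) or on a given one (*non-uniform* termination). Both questions are undecidable for arbitrary TGDs [5, 7, 11]. For the semi-oblivious chase [11], which is the only version considered here, uniform termination is decidable for guarded TGDs [1]. Leclère, Mugnier, Thomazo and Ulliana [10] gave a different proof for linear TGDs with one head atom. The non-uniform question was settled by Calautti, Gottlob and Pieris [2] for the classes $\mathsf{SL}$, $\mathsf{L}$ and $\mathsf{G}$ of simple linear, linear and guarded TGDs. Their characterizations underlie the algorithms implemented in [3], and we know of no other proof of them.

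The proof in [2] passes from guarded to linear TGDs by *linearization*, and from linear to simple linear TGDs by *simplification*. Most of its work goes into showing that these transformations preserve the depth of the chase. The difficulty is that a transformation splits one TGD into many, and hence one null into many. For each transformation, the proof therefore relates the terms of two chases, lifts this relation to atoms, and shows that it partitions the second chase.

**Summary of Contributions.** We give a direct proof of the following result. As in [2], TGDs are constant-free, and they may have several head atoms or an empty frontier. The notation is defined in the later sections.

**Main Characterizations.** *Let $D$ be a database and let $\Sigma\in\mathsf C$, where $\mathsf C\in\{\mathsf{SL},\mathsf L,\mathsf G\}$. Put $s=|\mathsf{sch}(\Sigma)|$ and $a=\mathsf{ar}(\Sigma)$, take $D'$, $\Sigma'$ and $d_{\mathsf C}$ from the table below, and let*

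$$f_{\mathsf C}(\Sigma)=(d_{\mathsf C}+1)\cdot\|\Sigma\|^{a(d_{\mathsf C}+1)}.$$

*Then these statements are equivalent:*

1. *The semi-oblivious chase of $D$ w.r.t. $\Sigma$ is finite.*
2. *It has at most $|D|\cdot f_{\mathsf C}(\Sigma)$ atoms.*
3. *$\Sigma'$ is $D'$-weakly-acyclic.*

| $\mathsf C$ | $D'$ | $\Sigma'$ | $d_{\mathsf C}$ |
|---|---|---|---|
| $\mathsf{SL}$ | $D$ | $\Sigma$ | $s\,a$ |
| $\mathsf L$ | $\mathsf{simple}(D)$ | $\mathsf{simple}(\Sigma)$ | $s\,a^{a+1}$ |
| $\mathsf G$ | $\mathsf{simple}(\mathsf{lin}(D))$ | $\mathsf{simple}(\mathsf{lin}(\Sigma))$ | $s\,a^{2a+1}\,2^{s a^a}$ |

This implies Theorems 6.4, 7.5 and 8.3 of [2], which have the same item (3) and the exponent $2a(d_{\mathsf C}+1)$ in item (2).

Our proof never chases the transformed TGDs. We keep the original chase, with its own nulls, and only relabel its atoms. The transformed TGDs then describe exactly the steps of the relabelled chase. We call such a description a *view*, and it can be verified one step at a time. A single lemma about views gives both the necessity and the sufficiency of weak-acyclicity for all three classes. A direct count gives the size bound, without a chase forest. The two depth-preservation results of [2] are no longer needed, and they follow as a corollary.

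Several ingredients are known. Dependency graphs, and the use of ranks of positions to bound the chase, come from Fagin et al. [6]. Simplification is folklore, and we use it in the form given in [2]. The restriction to simplified TGDs reachable from the database appears in [3]. Types come from work on guarded query answering [4], and linearization is due to Gottlob, Manna and Pieris [8]. Our Lemma 7.2 is a version of the locality property of types that [2] imports from [9], and we prove it in full. Our count charges a frontier to the earliest atom containing it, as the derivation trees used in [10] do. No result of these papers is assumed.

## 2 Preliminaries

**Relational Databases.** A *term* is a constant, a null or a variable. An *atom* has the form $R(t_1,\dots,t_n)$, where $R$ is a predicate of arity $n>0$. Its term $t_i$ occurs at the *position* $(R,i)$. An *instance* is a set of atoms without variables, and a *database* is a finite instance without nulls. We write $\mathsf{dom}(\cdot)$ for the set of terms of an atom or instance, and $I|_X$ for the set of atoms of $I$ whose terms all lie in $X$. A *substitution* is any map between sets of terms. It acts on atoms argument by argument.

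**Tuple-Generating Dependencies.** A *TGD* $\sigma$ is a rule $\mathsf{body}(\sigma)\to\exists\bar z\,\mathsf{head}(\sigma)$, whose body and head are finite non-empty sets of atoms over variables. The *existential* variables $\bar z$ are those that occur only in the head. The other head variables form the *frontier* $\mathsf{fr}(\sigma)$.

For a finite non-empty set $\Sigma$ of TGDs, let $\mathsf{atoms}(\Sigma)$ be its set of atoms, $\mathsf{sch}(\Sigma)$ its set of predicates, and $\mathsf{ar}(\Sigma)$ their greatest arity. Throughout,

$$s=|\mathsf{sch}(\Sigma)|,\qquad a=\mathsf{ar}(\Sigma),\qquad \|\Sigma\|=|\mathsf{atoms}(\Sigma)|\cdot s\cdot a .$$

We adopt two conventions for the input $(D,\Sigma)$. First, as in [2], distinct TGDs of $\Sigma$ have no variable in common. Second, $D$ uses only predicates of $\mathsf{sch}(\Sigma)$. Any other fact takes no part in the chase and adds one to both its size and $|D|$, so it can be set aside.

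**Guardedness.** A TGD $\sigma$ is *guarded* if some body atom contains all the body variables. The leftmost such atom is $\mathsf{guard}(\sigma)$. A TGD is *linear* if its body is a single atom, and *simple linear* if moreover that atom repeats no variable. The finite sets of such TGDs form the classes $\mathsf G\supseteq\mathsf L\supseteq\mathsf{SL}$. All TGDs below are guarded.

## 3 The Semi-Oblivious Chase Procedure

Nulls are formal expressions $\bot^z_{\sigma,g}$, built inductively. Here $z$ is an existential variable of $\sigma$, and $g$ maps $\mathsf{fr}(\sigma)$ to constants and nulls, called the *arguments* of the null. Constants have *depth* $0$. The depth of a null is one more than the depth of its set of arguments. The depth of a finite set of terms, or of an atom, is the greatest depth of its terms, with $\mathsf{depth}(\emptyset)=0$.

**Definition 3.1.** A *trigger* for $\Sigma$ on an instance $I$ is a pair $\lambda=(\sigma,h)$, where $\sigma\in\Sigma$ and $h$ is a substitution on the body variables with $h(\mathsf{body}(\sigma))\subseteq I$. We extend $h$ to the existential variables by $h(z)=\bot^z_{\sigma,\,h|_{\mathsf{fr}(\sigma)}}$, and write $N_\lambda$ for the set of these nulls. We also put

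$$\alpha_\lambda=h(\mathsf{guard}(\sigma)),\qquad F_\lambda=h(\mathsf{fr}(\sigma)),\qquad H_\lambda=h(\mathsf{head}(\sigma)),$$

and call $H_\lambda$ the *result* of $\lambda$. ∎

Thus $F_\lambda\subseteq\mathsf{dom}(\alpha_\lambda)$, $\mathsf{dom}(H_\lambda)=F_\lambda\cup N_\lambda$, and

$$\mathsf{depth}(t)=\mathsf{depth}(F_\lambda)+1\quad\text{for all } t\in N_\lambda. \tag{3.1}$$

In particular, $N_\lambda$ and $F_\lambda$ are disjoint.

**Definition 3.2.** Let $J_0=D$, and let $J_{i+1}$ consist of $J_i$ and the results of all triggers for $\Sigma$ on $J_i$. Then $\mathsf{chase}(D,\Sigma)=\bigcup_i J_i$. The *stage* of an atom is the least $i$ such that $J_i$ contains it. ∎

This is the least instance that contains $D$ and the result of every trigger on it. It is therefore also the result of every valid chase derivation in the sense of [2]. From now on we write

$$J=\mathsf{chase}(D,\Sigma),$$

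and $\mathsf{maxdepth}(D,\Sigma)$ for the supremum of the depths of its terms. Every $\beta\in J\setminus D$ lies in the result of a trigger $(\sigma,h)$ such that all atoms of $h(\mathsf{body}(\sigma))$ have smaller stage than $\beta$. We say that this trigger *produces* $\beta$.

## 4 Bounding the Chase Size

We first turn a bound on depth into a bound on size.

**Proposition 4.1.** *If $\Sigma\in\mathsf G$ and $\mathsf{maxdepth}(D,\Sigma)\le d$ for some $d\in\mathbb N$, then*

$$|J|\le |D|\cdot(d+1)\cdot\|\Sigma\|^{a(d+1)}.$$

*Proof.* Call an atom a *seed* if it belongs to $D$, or if, for some trigger $\lambda$ on $J$, it belongs to $H_\lambda$ and mentions a null of $N_\lambda$.

We claim that if a set $X$ of terms is contained in an atom of $J$, then it is contained in a seed of depth $\mathsf{depth}(X)$. Take an atom $\beta\in J$ of least stage that contains $X$. If $\beta\in D$, we are done. Otherwise, let $\lambda$ produce $\beta$. By minimality $\alpha_\lambda$ does not contain $X$, so $X\not\subseteq F_\lambda$. Hence $X$ contains a null of $N_\lambda$, which by (3.1) is a deepest term of $\beta$. So $\beta$ is the required seed.

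There are $|D|$ seeds of depth $0$. A seed of depth $i+1$ comes from a trigger $\lambda$ with $\mathsf{depth}(F_\lambda)=i$. By the claim for $X=F_\lambda$, it is determined by a seed of depth $i$, a head atom of some TGD, and a map from the frontier of that TGD to the terms of that seed. The last two choices can be made in at most $|\mathsf{atoms}(\Sigma)|\cdot a^a\le\|\Sigma\|^a$ ways. So there are at most $|D|\cdot\|\Sigma\|^{ai}$ seeds of depth $i$.

By the claim again, each atom of depth $i$ is one of the at most $s\,a^a\le\|\Sigma\|^a$ atoms over the terms of some seed of depth $i$. Summing over $i=0,\dots,d$ gives the bound. ∎

## 5 Simple Linear TGDs

In this section we characterize the termination of any guarded chase whose steps can be described by simple linear TGDs. The class $\mathsf{SL}$ is the first application.

**Non-Uniform Weak-Acyclicity.** Let $\Gamma\in\mathsf{SL}$. The *dependency graph* of $\Gamma$ has positions as its nodes. For each $\gamma\in\Gamma$ and each $x\in\mathsf{fr}(\gamma)$, with $x$ at position $\pi$ in the body, it has

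- a *normal* edge from $\pi$ to every position of $x$ in $\mathsf{head}(\gamma)$, and
- a *special* edge from $\pi$ to every position of an existential variable in $\mathsf{head}(\gamma)$.

Given a database $E$, the *live* predicates form the least set that contains the predicates of $E$ and contains the head predicates of each $\gamma\in\Gamma$ whose body predicate it contains. A position is live if its predicate is, and a TGD is live if its body predicate is. An edge that leaves a live position arises from a live TGD and ends at a live position. The cycles called $E$-supported in [2] are thus the cycles of live positions.

**Definition 5.1** ([2])**.** The set $\Gamma$ is *$E$-weakly-acyclic* if no cycle of live positions contains a special edge. ∎

We read the graph as a system of inequalities. A *ranking* for $(E,\Gamma)$ is a map $r$ from the live positions to $\mathbb N\cup\{\infty\}$ such that:

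- **(R1)** For each edge $(\pi,\pi')$ with $\pi$ live, $r(\pi')\ge r(\pi)$ if the edge is normal, and $r(\pi')\ge r(\pi)+1$ if it is special.
- **(R2)** If a live TGD has an existential variable at $\pi$, then $r(\pi)\ge1$.

Condition (R2) accounts for TGDs with an empty frontier, which create nulls but no edges.

**Views.** Let $\Sigma\in\mathsf G$. A *relabelling* assigns to each $\alpha\in J$ an atom $\widehat\alpha$ with $\mathsf{dom}(\widehat\alpha)=\mathsf{dom}(\alpha)$. We apply it to sets of atoms elementwise. A linear TGD $\gamma$ *copies* a trigger $\lambda$ for $\Sigma$ on $J$, *via* a substitution $g$, if

$$g(\mathsf{body}(\gamma))=\widehat{\alpha_\lambda},\qquad g(\mathsf{fr}(\gamma))=F_\lambda,\qquad g(\mathsf{head}(\gamma))=\widehat{H_\lambda},$$

and $g$ maps the existential variables of $\gamma$ injectively into $N_\lambda$.

**Definition 5.2.** A *view* of $(D,\Sigma)$ is a set $\Gamma\in\mathsf L$ together with a relabelling such that:

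- **(V1)** Every trigger for $\Sigma$ on $J$ is copied by some $\gamma\in\Gamma$.
- **(V2)** If $\gamma\in\Gamma$, $\alpha\in J$, and some substitution maps $\mathsf{body}(\gamma)$ to $\widehat\alpha$, then $\gamma$ copies a trigger $\lambda$ with $\alpha_\lambda=\alpha$.

The view is *simple* if $\Gamma\in\mathsf{SL}$. ∎

If $\Sigma$ is linear, then $\Gamma=\Sigma$ and $\widehat\alpha=\alpha$ form a view, because $\sigma$ copies $(\sigma,h)$ via $h$. We call it the *identity view*.

The next lemma is the core of the proof.

**Lemma 5.3.** *In a simple view, the live predicates for $(\widehat D,\Gamma)$ are exactly the predicates of $\widehat J$. Moreover,*

$$w(\pi)=\sup\{\mathsf{depth}(t)\mid t\text{ occurs at }\pi\text{ in }\widehat J\,\}$$

*is the pointwise least ranking for $(\widehat D,\Gamma)$.*

*Proof.* Let $\gamma\in\Gamma$, and let $\widehat\alpha\in\widehat J$ have the body predicate of $\gamma$. The body repeats no variable, so it can be mapped to $\widehat\alpha$. By (V2), $\gamma$ copies a trigger $\lambda$ with $\alpha_\lambda=\alpha$ via some $g$, and hence $g(\mathsf{head}(\gamma))\subseteq\widehat J$. Since $\widehat D\subseteq\widehat J$, it follows that every live predicate occurs in $\widehat J$.

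The same observation shows that $w$ is a ranking. Suppose that the edge $(\pi,\pi')$ arises from $\gamma$ and $x$. The term of $\widehat\alpha$ at $\pi$ is $g(x)\in F_\lambda$. If the edge is normal, then $g(x)$ also occurs at $\pi'$ in $\widehat J$. If it is special, then a null of $N_\lambda$ occurs there, and this null is deeper than $g(x)$. Taking the supremum over $\widehat\alpha$ gives (R1). Condition (R2) holds because $g$ sends existential variables to nulls.

Now let $r$ be any ranking. We show, by induction on the stage of $\beta\in J$, that the predicate of $\widehat\beta$ is live and that its term at any position $\pi'$ has depth at most $r(\pi')$. This is clear for $\beta\in D$. Otherwise, let $\lambda$ produce $\beta$. By (V1), some $\gamma\in\Gamma$ copies $\lambda$ via some $g$, so $\widehat\beta=g(B)$ for a head atom $B$ of $\gamma$. The induction hypothesis applies to $\alpha_\lambda$. Hence $\gamma$ is live, and so is the predicate of $\widehat\beta$. Let $v$ be the variable of $B$ at $\pi'$.

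- If $v\in\mathsf{fr}(\gamma)$, let $\pi$ be its body position. There is a normal edge $(\pi,\pi')$, so $\mathsf{depth}(g(v))\le r(\pi)\le r(\pi')$.
- If $v$ is existential and $F_\lambda=\emptyset$, then $\mathsf{depth}(g(v))=1\le r(\pi')$ by (R2).
- If $v$ is existential and $F_\lambda\neq\emptyset$, choose $x\in\mathsf{fr}(\gamma)$ with $g(x)$ deepest in $F_\lambda$, and let $\pi$ be its body position. There is a special edge $(\pi,\pi')$, so $\mathsf{depth}(g(v))=\mathsf{depth}(g(x))+1\le r(\pi)+1\le r(\pi')$. ∎

**Characterizing Non-Uniform Termination.** All three characterizations are instances of one statement.

**Proposition 5.4.** *Let $\Sigma\in\mathsf G$, and take a simple view of $(D,\Sigma)$ in which the predicates of $\widehat J$ have at most $d$ positions in total. Then these statements are equivalent:*

1. *$J$ is finite.*
2. *$|J|\le|D|\cdot(d+1)\cdot\|\Sigma\|^{a(d+1)}$.*
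3. *$\Gamma$ is $\widehat D$-weakly-acyclic.*

*Proof.* Clearly (2) implies (1).

If (1) holds, the ranking $w$ of Lemma 5.3 has finite values. Applying (R1) around a cycle of live positions with a special edge would give $w(\pi)\ge w(\pi)+1$. So (3) holds.

Assume (3). For a live position $\pi$, let $r(\pi)$ be the number of live positions from which $\pi$ is reachable, counting $\pi$ itself. By Lemma 5.3 there are at most $d$ live positions, so $1\le r\le d$. The value of $r$ does not decrease along an edge. It increases along a special edge $(\pi,\pi')$, since by (3) the position $\pi'$ is counted for $\pi'$ but not for $\pi$. Thus $r$ is a ranking, and Lemma 5.3 gives $w\le r\le d$. As $J$ and $\widehat J$ have the same terms, $\mathsf{maxdepth}(D,\Sigma)\le d$. Proposition 4.1 now gives (2). ∎

**Theorem 5.5.** *For every database $D$ and every $\Sigma\in\mathsf{SL}$, these statements are equivalent:*

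1. *$\mathsf{chase}(D,\Sigma)$ is finite.*
2. *$|\mathsf{chase}(D,\Sigma)|\le|D|\cdot f_{\mathsf{SL}}(\Sigma)$.*
3. *$\Sigma$ is $D$-weakly-acyclic.*

*Proof.* Apply Proposition 5.4 to the identity view, with $d=s\,a=d_{\mathsf{SL}}$. ∎

## 6 Linear TGDs

Whether a linear TGD applies to an atom depends on which terms of the atom are equal. Simplification moves this information into the predicate.

**Simplification.** For a tuple $\bar t$, let $\mathsf{unique}(\bar t)$ list its distinct terms in order of first occurrence. Let $\mathsf{id}(\bar t)$ arise from $\bar t$ by replacing each term with its index in that list. Define

$$\mathsf{simple}(R(\bar t))=R_{\mathsf{id}(\bar t)}(\mathsf{unique}(\bar t)),$$

and extend this to sets of atoms. For instance, $R(u,v,v,u)$ becomes $R_{(1,2,2,1)}(u,v)$. Simplifying an atom commutes with any substitution that is injective on its terms.

**Definition 6.1** ([2])**.** A *specialization* $\theta$ of a linear TGD $\gamma$ is obtained from a partition of its body variables. It sends each body variable to the member of its block that occurs leftmost in the body, and it fixes the existential variables $\bar z$. It yields the simple linear TGD

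$$\gamma_\theta:\quad \mathsf{simple}(\theta(\mathsf{body}(\gamma)))\to\exists\bar z\ \mathsf{simple}(\theta(\mathsf{head}(\gamma))).$$

For $\Gamma\in\mathsf L$, the set $\mathsf{simple}(\Gamma)$ consists of all $\gamma_\theta$ with $\gamma\in\Gamma$. ∎

For example, let $D=\{R(b,b),R(b,c)\}$ and $\Sigma=\{R(x,y)\to\exists z\,P(x,z)\}$. The chase has one null. The chase of the simplified input has two, one for each specialization. In a view, the two simplified TGDs just copy two triggers that share their null, so there is nothing to reconcile.

**Lemma 6.2.** *If $\Gamma$ and $\alpha\mapsto\widehat\alpha$ form a view of $(D,\Sigma)$, then $\mathsf{simple}(\Gamma)$ and $\alpha\mapsto\mathsf{simple}(\widehat\alpha)$ form a simple view of $(D,\Sigma)$.*

*Proof.* Suppose that $\gamma\in\Gamma$ copies $\lambda$ via $g$. Let $\theta$ be the specialization that identifies the same body variables as $g$, so that $g\circ\theta=g$. Then $g$ is injective on the variables of $\theta(\mathsf{body}(\gamma))$. It is also injective on those of $\theta(\mathsf{head}(\gamma))$, because it sends the existential variables to distinct terms outside $F_\lambda$. Hence, for every atom $A$ of $\gamma$,

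$$g(\mathsf{simple}(\theta(A)))=\mathsf{simple}(g(\theta(A)))=\mathsf{simple}(g(A)).$$

Also $g(\mathsf{fr}(\gamma_\theta))=g(\theta(\mathsf{fr}(\gamma)))=F_\lambda$. So, under the new relabelling, $\gamma_\theta$ copies $\lambda$ via $g$. This proves (V1).

For (V2), suppose that the body of some $\gamma_\theta$ can be mapped to $\mathsf{simple}(\widehat\alpha)$. These two atoms have the same predicate, so $\widehat\alpha=e(\theta(\mathsf{body}(\gamma)))$ for an injective substitution $e$. By (V2) for the given view, $\gamma$ copies a trigger $\lambda$ with $\alpha_\lambda=\alpha$ via some $g$. Both $g$ and $e\circ\theta$ map $\mathsf{body}(\gamma)$ to $\widehat\alpha$, so $g$ identifies the same body variables as $\theta$. By the first paragraph, $\gamma_\theta$ copies $\lambda$. ∎

**Characterizing Non-Uniform Termination.** The linear case now follows.

**Theorem 6.3.** *For every database $D$ and every $\Sigma\in\mathsf L$, these statements are equivalent:*

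1. *$\mathsf{chase}(D,\Sigma)$ is finite.*
2. *$|\mathsf{chase}(D,\Sigma)|\le|D|\cdot f_{\mathsf L}(\Sigma)$.*
3. *$\mathsf{simple}(\Sigma)$ is $\mathsf{simple}(D)$-weakly-acyclic.*

*Proof.* Apply Lemma 6.2 to the identity view. The relabelled chase has at most $s\,a^a$ predicates, each of arity at most $a$. So Proposition 5.4 applies with $d=d_{\mathsf L}$. ∎

## 7 Guarded TGDs

Whether a guarded TGD applies at an atom depends on all the atoms over its terms. Linearization moves this information into the predicate.

**Linearization.** We treat positive integers as constants. For an atom $\alpha$, let $\nu_\alpha$ number its distinct terms $1,2,\dots$ in order of first occurrence. If $\alpha$ belongs to an instance $I$ over $\mathsf{sch}(\Sigma)$, its *type* in $I$ is

$$\mathsf{tp}_I(\alpha)=\big(\nu_\alpha(\alpha),\ \nu_\alpha(I|_{\mathsf{dom}(\alpha)})\big).$$

A *$\Sigma$-type* is any pair $\tau=(\mathsf{guard}(\tau),\mathsf{atoms}(\tau))$ of this form. There are at most $s\,a^a\,2^{sa^a}$ of them. Each gives a new predicate $[\tau]$ with the arity of $\mathsf{guard}(\tau)$.

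**Definition 7.1** ([8, 2])**.** The database $\mathsf{lin}(D)$ consists of the atoms $[\mathsf{tp}_J(\alpha)](\bar t)$ for $\alpha=R(\bar t)\in D$.

Let $\sigma\in\Sigma$ have guard $R(\bar u)$, head atoms $B_i=R_i(\bar u_i)$ for $1\le i\le m$, and existential variables $z_1,\dots,z_n$. Let $\tau$ be a $\Sigma$-type, and let $k$ be a substitution on the body variables with

$$k(\mathsf{guard}(\sigma))=\mathsf{guard}(\tau)\quad\text{and}\quad k(\mathsf{body}(\sigma))\subseteq\mathsf{atoms}(\tau).$$

Extend $k$ by $k(z_j)=a+j$, and put

$$K=\mathsf{chase}\big(\mathsf{atoms}(\tau)\cup k(\mathsf{head}(\sigma)),\,\Sigma\big),\qquad \tau_i=\mathsf{tp}_K(k(B_i)).$$

The set $\mathsf{lin}(\Sigma)$ consists of all the resulting linear TGDs

$$\sigma_{\tau,k}:\quad[\tau](\bar u)\to\exists z_1\cdots\exists z_n\ [\tau_1](\bar u_1),\dots,[\tau_m](\bar u_m).\qquad ∎$$

A trigger $\lambda=(\sigma,h)$ on $J$ *induces* such a pair: take $\tau=\mathsf{tp}_J(\alpha_\lambda)$, and $k=\nu_{\alpha_\lambda}\circ h$ on the body variables. The two conditions on $k$ hold because the guard contains every body variable. Note that $h$ and $k$ identify the same pairs of head variables. Indeed, $\nu_{\alpha_\lambda}$ is injective, and both maps send the existential variables to distinct terms outside the image of the frontier.

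We need one property of guardedness: the atoms over the result of a trigger can be read off from the type of its guard. It is proved in Appendix A.

**Lemma 7.2.** *Let the trigger $(\sigma,h)$ on $J$ induce $\tau$ and $k$, and let $K$ be as in Definition 7.1. For every atom $A$ over $\mathsf{sch}(\Sigma)$ whose terms are head variables of $\sigma$,*

$$h(A)\in J\iff k(A)\in K.$$

**Lemma 7.3.** *For $\Sigma\in\mathsf G$, the set $\mathsf{lin}(\Sigma)$ and the relabelling $\alpha=R(\bar t)\mapsto[\mathsf{tp}_J(\alpha)](\bar t)$ form a view of $(D,\Sigma)$, with $\widehat D=\mathsf{lin}(D)$.*

*Proof.* The last assertion is the definition of $\mathsf{lin}(D)$.

Let $\lambda=(\sigma,h)$ induce $\tau$ and $k$. The rule $h(v)\mapsto k(v)$, for head variables $v$, defines a bijection that sends $h(B_i)$ to $k(B_i)$. By Lemma 7.2, it maps $J|_{\mathsf{dom}(h(B_i))}$ onto $K|_{\mathsf{dom}(k(B_i))}$. Hence $\mathsf{tp}_J(h(B_i))=\tau_i$ for each $i$. Since $\sigma_{\tau,k}$ has the same frontier and existential variables as $\sigma$, it copies $\lambda$ via $h$. This proves (V1).

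For (V2), suppose that the body of some $\sigma_{\tau,k}$ can be mapped to $\widehat\alpha$. Then $\tau=\mathsf{tp}_J(\alpha)$. Put $h=\nu_\alpha^{-1}\circ k$ on the body variables. Then $\lambda=(\sigma,h)$ is a trigger on $J$ with $\alpha_\lambda=\alpha$, and it induces $\tau$ and $k$. By the previous paragraph, $\sigma_{\tau,k}$ copies it. ∎

**Characterizing Non-Uniform Termination.** It remains to compose the two views.

**Theorem 7.4.** *For every database $D$ and every $\Sigma\in\mathsf G$, these statements are equivalent:*

1. *$\mathsf{chase}(D,\Sigma)$ is finite.*
2. *$|\mathsf{chase}(D,\Sigma)|\le|D|\cdot f_{\mathsf G}(\Sigma)$.*
3. *$\mathsf{simple}(\mathsf{lin}(\Sigma))$ is $\mathsf{simple}(\mathsf{lin}(D))$-weakly-acyclic.*

*Proof.* Apply Lemma 6.2 to the view of Lemma 7.3. The relabelled chase has at most $s\,a^a\,2^{sa^a}\cdot a^a$ predicates, each of arity at most $a$. So Proposition 5.4 applies with $d=d_{\mathsf G}$. ∎

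This completes the proof of the Main Characterizations. We also recover the two preservation results on which the proof in [2] rests.

**Corollary 7.5.** *For every database $D$,*

$$\begin{aligned}
\mathsf{maxdepth}(D,\Sigma)&=\mathsf{maxdepth}(\mathsf{simple}(D),\mathsf{simple}(\Sigma))&&\text{if }\Sigma\in\mathsf L,\\
\mathsf{maxdepth}(D,\Sigma)&=\mathsf{maxdepth}(\mathsf{lin}(D),\mathsf{lin}(\Sigma))&&\text{if }\Sigma\in\mathsf G.
\end{aligned}$$

*In each case, one chase is finite exactly when the other is.*

*Proof.* Lemmas 5.3 and 6.2 do not use the conventions of Section 2, so they also apply to the transformed inputs. By Lemma 5.3, the maximal depth of an input with a simple view is the greatest value of the least ranking. It therefore depends only on $(\widehat D,\Gamma)$.

In the first equality, both inputs have a simple view whose pair is $(\mathsf{simple}(D),\mathsf{simple}(\Sigma))$. In the second, both have one whose pair is $(\mathsf{simple}(\mathsf{lin}(D)),\mathsf{simple}(\mathsf{lin}(\Sigma)))$. Finally, a chase has finitely many terms of each depth, so it is finite exactly when its maximal depth is. ∎

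**Complexity.** As noted in [2], item (2) of Theorem 7.4 decides termination in polynomial time for a fixed $\Sigma\in\mathsf G$. One computes $J_0,J_1,\dots$, storing each null under a short identifier, until the sequence stabilizes or exceeds $|D|\cdot f_{\mathsf G}(\Sigma)$ atoms.

## 8 Conclusions

For simple linear, linear and guarded TGDs, non-uniform termination of the semi-oblivious chase can be analysed inside the original chase. The three classes differ only in the label that an atom needs: its predicate, its pattern of equalities, or its type. The lower bounds on chase size and the exact complexity classification in [2] are separate results, which we have not reproved. The algorithms behind that classification test item (3), so they apply unchanged.

## References

[1] M. Calautti, G. Gottlob, and A. Pieris. Chase termination for guarded existential rules. In *PODS*, 2015.

[2] M. Calautti, G. Gottlob, and A. Pieris. Non-uniformly terminating chase: Size and complexity. In *PODS*, 2022. arXiv:2204.10584.

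[3] M. Calautti, M. Milani, and A. Pieris. Semi-oblivious chase termination for linear existential rules: An experimental study. *PVLDB* 16(11):2858–2870, 2023.

[4] A. Calì, G. Gottlob, and M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *J. Artif. Intell. Res.* 48:115–174, 2013.

[5] A. Deutsch, A. Nash, and J. Remmel. The chase revisited. In *PODS*, 2008.

[6] R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. Data exchange: Semantics and query answering. *Theor. Comput. Sci.* 336(1):89–124, 2005.

[7] T. Gogacz and J. Marcinkowski. All-instances termination of chase is undecidable. In *ICALP*, 2014.

[8] G. Gottlob, M. Manna, and A. Pieris. Polynomial combined rewritings for existential rules. In *KR*, 2014.

[9] G. Gottlob, M. Manna, and A. Pieris. Multi-head guarded existential rules over fixed signatures. In *KR*, pages 445–454, 2020.

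[10] M. Leclère, M.-L. Mugnier, M. Thomazo, and F. Ulliana. A single approach to decide chase termination on linear existential rules. In *ICDT*, pages 18:1–18:19, 2019.

[11] B. Marnette. Generalized schema-mappings: From termination to tractability. In *PODS*, 2009.

## A Proof of Lemma 7.2

Write $\lambda=(\sigma,h)$, $F=F_\lambda$, $N=N_\lambda$ and $\nu=\nu_{\alpha_\lambda}$. Let $I=\mathsf{atoms}(\tau)\cup k(\mathsf{head}(\sigma))$, so that $K=\mathsf{chase}(I,\Sigma)$.

Both directions use the same device. Suppose that $e$ maps a set $X$ of constants and nulls to constants and nulls. Extend it by recursion on depth, fixing the constants outside $X$ and sending each null $\bot^z_{\rho,g}\notin X$ to $\bot^z_{\rho,\,e\circ g}$. Let $\mu=(\rho,g)$ be a trigger with $N_\mu\cap X=\emptyset$, and let $L$ be $J$ or $K$. Then

$$e(g(\mathsf{body}(\rho)))\subseteq L\quad\Longrightarrow\quad e(H_\mu)\subseteq L, \tag{A.1}$$

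because $e(H_\mu)$ is the result of the trigger $(\rho,e\circ g)$ on $L$.

**From $K$ to $J$.** Take $X=\mathsf{dom}(I)$. Let $e$ be $\nu^{-1}$ on the terms of $\tau$, and let $e(k(z))=h(z)$ for each existential variable $z$ of $\sigma$. Then $e\circ k=h$ and $e(I)\subseteq J$. Since $X$ contains no null, (A.1) and induction on stages give $e(K)\subseteq J$. So $k(A)\in K$ implies $h(A)\in J$.

**From $J$ to $K$.** Now take $X=F\cup N$, and let $e(h(v))=k(v)$ for each head variable $v$ of $\sigma$. This is well defined, since $h$ and $k$ identify the same head variables. It agrees with $\nu$ on $F$, and therefore

$$e(J|_F\cup H_\lambda)\subseteq I\subseteq K. \tag{A.2}$$

Let $U$ be the least set that contains $N$ and every null with an argument in $U$. By (3.1), a null with an argument in $U$ is deeper than every term of $X$, so it lies outside $X$.

We claim that *if $\beta\in J$ mentions a term of $U$, then $\mathsf{dom}(\beta)\subseteq F\cup U$ and $e(\beta)\in K$.* We use induction on the stage of $\beta$. Since $\beta$ mentions a null, some trigger $\mu=(\rho,g)$ produces it.

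- *Suppose that $F_\mu\cap U=\emptyset$.* Then a term of $U$ in $\beta$ belongs to $N_\mu$ and has no argument in $U$, so it belongs to $N$. A null determines its TGD and the images of the frontier variables. Hence $H_\mu=H_\lambda$. Thus $\mathsf{dom}(\beta)\subseteq F\cup N$, and $e(\beta)\in K$ by (A.2).

- *Suppose that $F_\mu\cap U\neq\emptyset$.* The induction hypothesis applies to the guard $\alpha_\mu$, so all terms of $g(\mathsf{body}(\rho))$ lie in $F\cup U$. Each atom of $g(\mathsf{body}(\rho))$ therefore either belongs to $J|_F$ or mentions a term of $U$. Accordingly, $e$ maps it into $K$ by (A.2) or by the induction hypothesis. The nulls of $N_\mu$ have an argument in $U$, so they lie in $U\setminus X$. Thus $\mathsf{dom}(\beta)\subseteq F\cup U$, and $e(\beta)\in K$ by (A.1).

Finally, suppose that $h(A)\in J$. Its terms lie in $F\cup N$, so it belongs to $J|_F$ or mentions a term of $U$. By (A.2) or the claim, $k(A)=e(h(A))\in K$. ∎
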